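# The exact value of selective genotyping for a polygenic trait: optimal prediction, mapping and design with many chromosomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be learned about a polygenic trait when individuals are chosen for genotyping according to their phenotypes, possibly sequentially. The heritability is fixed, the chromosomes carry independent architectures from a known prior, and their number grows in proportion to the sample sizes. For a known, regular trait model, which may be non-Gaussian or binary, the optimal prediction accuracy is given by a scalar variational formula whenever this formula selects a single solution. In that case, mapping the genes of a typical chromosome reduces to a Gaussian experiment with an explicit signal to noise ratio. For Gaussian noise, a design matters only through its size and the mean square of the selected phenotypes. When the effects are also Gaussian and lie on the markers, a new Ridge estimator is asymptotically optimal under extreme sampling.

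## 1. Introduction

### 1.1. Context and goal of the study

Consider a backcross with $C$ independent chromosomes, each a copy of $[0,T]$. Under Haldane's model [2], the genome $X_c(\cdot)$ on chromosome $c$ starts from a fair sign and changes sign at the points of a standard Poisson process. Its correlation is $\rho(t,t')=e^{-2|t-t'|}$. It can be observed at the markers $t_1<\dots<t_K$ only.

The quantitative trait loci (QTLs) of chromosome $c$ are described by a finite sum $\theta_c=\sum_s a_s\delta_{t^\star_s}$. This *architecture* records their number, positions and effects. The genetic value of an individual is

$$G=\frac1{\sqrt C}\sum_{c=1}^C\int X_c\,d\theta_c. \tag{1}$$

Given $G=g$, its phenotype $Y$ has density $p(y\mid g)$ with respect to a reference measure $dy$. The usual choice is $Y=G+\sigma\varepsilon$ with $\varepsilon$ standard normal. We phenotype $N$ independent individuals and can afford to genotype $n$ of them.

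Selective genotyping [3–5] spends this budget on the extreme phenotypes. Rabier and Delmas [1] obtained the limit of the score process under this design, and built the SgenoLasso on it. They showed that, when a fraction $\gamma$ is genotyped symmetrically, one extreme individual is worth

$$\kappa_\gamma=1+2z_{\gamma/2}\,\varphi(z_{\gamma/2})/\gamma \tag{2}$$

random individuals. Here $\varphi$ is the standard normal density and $z_u$ its quantile of order $1-u$. Their theorem concerns finitely many effects of order $n^{-1/2}$, so the heritability tends to zero. Other studies of optimal designs also deal with a fixed number of effects [6,7].

Genomic selection, the main application proposed in [1], lies in another regime: many loci together explain a large part of the variance. What is an extreme individual worth there? Does it help to choose each individual after seeing the previous genotypes? Must some of the worst individuals be genotyped, as empirical studies suggest [8,9]? What should be the Ridge estimator, whose study is left open in [1]? We answer these questions in the limit where $C$, $n$ and $N$ grow proportionally.

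Much is known in this regime for *random* samples. Geneticists use approximate accuracy formulas [10], and exact ones exist for Ridge regression [11,12]. The Bayes risk for general priors was obtained by Reeves and Pfister [13] for the linear model, and by Barbier et al. [14] for generalized linear models. Selected samples have been studied by the non-rigorous replica method [15,16]. The theorems of [11–14] do not cover our problem, since the law of a selected genotype depends on the unknown effects, and sequential selection also makes the genotypes dependent.

Our proof borrows several ideas. Adding one observation at a time comes from [13]. Reading the result as a Hamilton–Jacobi equation and following its characteristics comes from [17,18]. Perturbations by sparse side information come from [19,20], and the reduction to a Gaussian channel is a form of the decoupling principle [21]. What allows us to treat sequential designs is that we solve the equation for each realization of the data, without first proving that the free energy concentrates.

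### 1.2. Roadmap

Section 2 gives the optimal prediction accuracy (Theorem 2.1) and the limit of the posterior on one chromosome (Theorem 2.2). Corollaries 2.3 and 2.4 deal with the choice of the design. Section 3 introduces the Ridge estimator. All proofs are in the Appendix.

## 2. Theoretical results

Let $\Sigma=(\rho(t_k,t_{k'}))=AA^\top$ and $m_{\theta_c}=(\int\rho(t_k,t)\,\theta_c(dt))_{k\le K}$. We decorrelate the markers as in [1]:

$$\xi_c=A^{-1}(X_c(t_k))_{k\le K},\qquad \beta_c=A^{-1}m_{\theta_c}.$$

Write $M$ for the genotype at all markers, and $\xi,\beta\in\mathbb R^{KC}$ for the stacked vectors. The mean of $X_c(t)$ given $M$ is an odd function of at most two signs, hence a linear function. Therefore $E[G\mid M,\theta]=\beta\cdot\xi/\sqrt C$.

The architectures are random. The genetic variance and the part of it that the markers can explain are

$$V=E\iint\rho\,d\theta_1d\theta_1,\qquad h=E|\beta_1|^2\le V.$$

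Throughout, $C\to\infty$, the marker map is fixed, and we assume the following.

- **(H1)** The $\theta_c$ are i.i.d. with a known law $\Pi$. With $\|\theta_c\|=\sum_s|a_s|$, we have $E\|\theta_1\|^2<\infty$, and $\beta_1$ is not constant.
- **(H2)** The density $p$ is known. For some $B$, we have $0<p\le B$, $|\partial_g^2\log p|\le B$, and $\int\{\log p(y\mid0)\}^2p(y\mid g)\,dy\le B(1+g^4)$.
- **(H3)** If $G\sim N(0,V)$, then $E[G\mid Y]\ne0$ almost surely.
- **(H4)** The sizes $n\le N$ are deterministic, $N=O(C)$ and $\liminf n/C>0$.

Conditions (H2) and (H3) hold for Gaussian, logistic and Student noise. They also hold for the binary trait obtained by thresholding $G+\sigma\varepsilon$, so case–control sampling is covered. The QTLs need not lie on markers.

A *design* chooses distinct individuals $j_1,\dots,j_n$. The choice of $j_{k+1}$ may depend on the $\sigma$-field $\mathcal F_k$ generated by all phenotypes, the first $k$ genotypes and independent randomness. The *accuracy* of the design is

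$$R_C=V-\min_{\hat G}E(G_{\rm new}-\hat G)^2=\frac1C\,E\big|E[\beta\mid\mathcal F_n]\big|^2,$$

where $\hat G$ uses the data and the genotype of a new, unselected individual.

Our results involve two functions. The first concerns one chromosome. Let $\mathcal E(s)$ be the experiment in which we observe

$$\sqrt s\,m_{\theta_1}+N(0,\Sigma).$$

This is the limit experiment of [1], at signal to noise ratio $s$. We set $Q(s)=E|E[\beta_1\mid\mathcal E(s)]|^2$. The function $Q$ is continuous and strictly increasing.

The second concerns one phenotype. Let $(U_q)_{0\le q\le V}$ be a standard Brownian motion, and draw $Y$ from $p(\cdot\mid U_V)$. One may think of $U_q$ as a prediction of the genetic value with accuracy $q$. Put $f_q(y\mid x)=E\,p(y\mid x+U_V-U_q)$ and $f(y)=f_0(y\mid0)$, and define

$$J_y(q)=E\big[\{\partial_x\log f_q(y\mid U_q)\}^2\,\big|\,Y=y\big],\qquad s_C(q)=\frac1C\sum_{k=1}^nJ_{Y_{j_k}}(q). \tag{3}$$

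### 2.1. Main results

Let $s$ be continuous, nonnegative and nondecreasing on $[0,h]$. Consider the equation and the potential

$$q=Q(s(q)),\qquad \Phi(q)=\int_0^{s(q)}Q(u)\,du+\int_0^qs(u)\,du-q\,s(q). \tag{4}$$

At least one solution of the equation maximizes $\Phi$ on $[0,h]$ (Lemma A.2). Let $q_-$ and $q_+$ be the smallest and largest such solutions. When they agree, we write $q^*$ for their value and $s^*=s(q^*)$.

**Theorem 2.1.** *Assume (H1)–(H4). Consider a design such that $s_C(q)\to s(q)$ in probability for every $q\in[0,h]$, with $s$ deterministic and continuous. Then*

$$q_-\le\liminf R_C\le\limsup R_C\le q_+ .$$

*In particular, $R_C\to q^*$ if $q_-=q_+$.*

Thus a design acts only through the list of phenotypes it selects. The order of selection and the use made of earlier genotypes play no role. For random sampling and one locus per chromosome, (4) is the formula of [14].

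The next theorem concerns QTL mapping. Let $\pi_c$ be the posterior law of $\theta_c$ given $\mathcal F_n$, and $\pi^*$ the posterior law of $\theta_1$ in $\mathcal E(s^*)$. We write $\pi\phi=\int\phi\,d\pi$.

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that $q_-=q_+$. Let $c$ be uniform on $\{1,\dots,C\}$ and independent of everything else. For every bounded measurable function $\phi$ of one architecture, with values in $\mathbb R^d$,*

$$\pi_c\phi\xrightarrow{\ \mathcal L\ }\pi^*\phi .$$

*Consequently, for every problem with finitely many decisions and a bounded loss, the minimal average risk per chromosome converges to the Bayes risk in $\mathcal E(s^*)$.*

Examples are deciding whether a chromosome carries zero, one or several QTLs, and deciding which marker intervals contain them. So the Gaussian experiment of [1] still describes the problem at fixed heritability, provided that its signal to noise ratio is computed from (4).

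### 2.2. Gaussian noise

Let $Y=G+\sigma\varepsilon$, with units such that $V+\sigma^2=1$. Then $R_C$ is the fraction of the phenotypic variance that can be predicted. Given $Y=y$, the variable $U_q$ is $N(qy,q(1-q))$, so

$$J_y(q)=y^2+\frac q{1-q}. \tag{5}$$

Let $\kappa_C=n^{-1}\sum_kY_{j_k}^2$.

**Corollary 2.3.** *Assume (H1), (H4), Gaussian noise and $n/C\to\alpha$.*

*i) If $\kappa_C\to\kappa$ in probability, Theorems 2.1 and 2.2 apply with*

$$s(q)=\alpha\Big(\kappa+\frac q{1-q}\Big). \tag{6}$$

*For each $\alpha$, we have $q_-=q_+$ for all but countably many $\kappa$. Moreover, $q_+(\kappa)<q_-(\kappa')$ whenever $\kappa<\kappa'$.*

*ii) If $n/N\to\gamma$, every design satisfies $\limsup R_C\le q_+(\kappa_\gamma)$. Hence, if $q_-(\kappa_\gamma)=q_+(\kappa_\gamma)$, genotyping the $n$ largest $|Y_j|$ is asymptotically optimal among all sequential designs.*

*iii) Suppose that a design with parameters $(\alpha,\kappa)$ and a random sample of size $\alpha'C$ have the same $q^*$. Then*

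$$\frac{\alpha'}\alpha=1+(\kappa-1)(1-q^*). \tag{7}$$

Formula (7) is the fixed-heritability counterpart of (2). It involves the prior and the marker map only through $q^*$. For $\gamma=0.1$, an extreme individual is worth $4.39$ random ones when $q^*$ is near zero, and $2.70$ when half of the variance is predicted. The reason appears in (5): once part of the genetic value can be predicted, an average phenotype becomes informative too.

Genotyping only the best individuals gives $\kappa=1+z_\gamma\varphi(z_\gamma)/\gamma$. By i), this design is strictly better than random sampling whenever $\gamma<1/2$. In our model, where the trait mean and the allele frequencies are known, the worst individuals are therefore not needed to outperform a random sample.

### 2.3. Other trait distributions

Suppose that $N/C\to\nu$ and $n/N\to\gamma$. With $Y\sim f$, set

$$\bar s(q)=\nu\max\{E[w(Y)J_Y(q)]:\ 0\le w\le1,\ Ew(Y)=\gamma\}.$$

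Let $\bar q$ be the largest solution of $q=Q(\bar s(q))$.

**Corollary 2.4.** *Under (H1)–(H4), every design satisfies $\limsup R_C\le\bar q$. For the design that genotypes the $n$ largest values of $J_{Y_j}(\bar q)$, with ties broken at random, $\bar q$ solves (4). If there is no other solution, this design is asymptotically optimal.*

For Student noise, $J_y(q)\to0$ as $|y|\to\infty$. When $\gamma<1$, this rule then discards the most extreme phenotypes. The influence of heavy tails on single-locus designs is discussed in [6].

## 3. A new Ridge estimator

Suppose now that the noise is as in Section 2.2 and that the QTLs lie on the markers. Then $G=M\cdot b$, where $b=(b_1,\dots,b_C)$. Suppose that the $b_c$ are independent $N(0,D/C)$, with $D$ positive definite. We define $\hat b$ as the minimizer of

$$\sum_{k=1}^n(Y_{j_k}-M_{j_k}\cdot b)^2+\sigma^2C\sum_cb_c^\top D^{-1}b_c+\sigma^2n(\kappa_C-1)_+\sum_cb_c^\top\Sigma\,b_c. \tag{8}$$

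No intercept is fitted. Ordinary Ridge regression uses the correlation observed in the sample, while the estimators of [1] use the known matrix $\Sigma$ in its place. Criterion (8) uses both, with a weight fixed by the selected phenotypes.

**Theorem 3.1.** *In this Gaussian model, assume (H4), $n/C\to\alpha$ and $\kappa_C\to\kappa\ge1$ in probability. Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $D\Sigma$. The system*

$$q=\sum_{i=1}^K\frac{s\lambda_i^2}{1+s\lambda_i},\qquad s=\alpha\Big(\kappa+\frac q{1-q}\Big) \tag{9}$$

*has a unique solution $q^*\in[0,h]$, and $E(G_{\rm new}-M_{\rm new}\cdot\hat b)^2\to V-q^*$. No predictor has a smaller limiting risk.*

System (9) simplifies for long chromosomes with dense markers. Take equally spaced markers and $D=(h/K)I$. Let $K\to\infty$ in (9), and then $T\to\infty$ with $s/T$ fixed. The spectral density of $\rho$ is $4/(4+\omega^2)$, so by Szegő's theorem the sum tends to $h\{1-(1+sh/T)^{-1/2}\}$. For a genome of $L=CT$ Morgans, the reliability $x=q^*/h$ then solves

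$$x=1-\Big\{1+\frac{nh}L\Big(\kappa+\frac{hx}{1-hx}\Big)\Big\}^{-1/2}. \tag{10}$$

For $h=0.5$, ten genotyped individuals per Morgan and $\gamma=0.1$, formula (10) gives $0.66$ for a random sample, $0.78$ for the upper tail and $0.81$ for both tails.

These results are limits as $C\to\infty$, without error bounds for a given $C$. Outside the Gaussian model of this section, we do not claim that the optimum can be computed in polynomial time.

## Appendix A. Proof of Theorem 2.1

The proof has five steps:

- preliminary reductions;
- the information brought by one genotype;
- two evolution equations;
- the solution of these equations;
- the removal of the side information.

We write $B_1$ for a constant that depends only on the model and on $\sup N/C$. Its value may change from line to line.

### A.1. Preliminaries

Let $b_0^2=1+E\|\theta_1\|^2$. If $\delta_C\to0$ slowly enough, the set $\Omega_C$ defined by

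$$\Big|\frac1C\sum_c\iint\rho\,d\theta_cd\theta_c-V\Big|\le\delta_C,\quad \Big|\frac{|\beta|^2}C-h\Big|\le\delta_C,\quad \sum_c\|\theta_c\|^2\le b_0^2C,\quad \max_c\|\theta_c\|^2\le\delta_CC$$

has prior probability tending to one. Note that $|\beta_c|\le\|\theta_c\|$.

In Appendices A to C, we condition the prior on $\Omega_C$. This changes the posterior by $o_P(1)$ in total variation. It changes $R_C$ by $o(1)$, because $|\beta|^2/C$ is uniformly integrable.

For $\theta\in\Omega_C$, the genetic value $G_\theta$ is sub-Gaussian with variance factor $b_0^2$, by Hoeffding's lemma. It converges in law to $N(0,V)$, uniformly in $\theta$, by Lindeberg's theorem. Set $\Gamma(y)=1+\log\{B/p(y\mid0)\}\ge1$. By (H2),

$$E[\Gamma(Y_j)^2\mid\theta]\le B_1. \tag{11}$$

**Lemma A.1.** *The functions $p(y\mid\cdot)$ are uniformly Lipschitz, and*

$$0\le\log\{B/p(y\mid g)\}\le2\Gamma(y)+Bg^2. \tag{12}$$

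*The function $J_y$ is continuous, nondecreasing and at most $B_1\Gamma(y)$. With $L_q=f_q(y\mid U_q)/f(y)$,*

$$H_y(q):=\int_0^qJ_y(u)\,du=2E[L_q\log L_q].$$

*Proof.* The function $u=\log\{B/p(y\mid\cdot)\}$ is nonnegative and $u''\le B$. Hence $(u')^2\le2Bu$. This bounds $|\partial_gp|$ and shows that $\sqrt u$ is $\sqrt{B/2}$-Lipschitz, which gives (12).

Put $D_q=\partial_x\log f_q(y\mid U_q)$. Both $L$ and $LD$ are bounded martingales. So $D$ is a continuous martingale under the law with density $L_V$, which is the law of $U$ given $Y=y$. Furthermore,

$$E[L_VD_V^2]\le2B\,E[L_Vu(U_V)]\le2B\log\{B/f(y)\}\le B_1\Gamma(y).$$

Here we used $E[L_V\log L_V]\ge0$, then (12) and Jensen's inequality. The claims on $J_y(q)=E[L_qD_q^2]$ follow. The last identity is Itô's formula, since $dL=LD\,dU$. ∎

From now on we set $J_y(q)=J_y(h)$ for $q>h$, and extend $H_y$ accordingly. It remains convex.

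Let $\psi$ be convex and $C^1$ on $[0,\infty)$, with $0\le\psi'\le h$. For $s$ as in (4) and $r\ge0$, define

$$\Phi_r(q)=\psi(r+s(q))+\int_0^qs(u)\,du-q\,s(q),\qquad \mathcal V_s(r)=\max_{0\le q\le h}\Phi_r(q).$$

The function $\mathcal V_s$ is convex and $h$-Lipschitz. It is also Lipschitz in $s$ and in $\psi$ for the uniform norm.

**Lemma A.2.** *Let $q$ maximize $\Phi_r$, and put $q'=\psi'(r+s(q))$. Then $q'$ maximizes $\Phi_r$, $s(q')=s(q)$, and $q'$ is a subgradient of $\mathcal V_s$ at $r$. If $\psi'=Q$, the right derivative of $\mathcal V_s$ at $0$ is $q_+$.*

*Proof.* We have

$$\Phi_r(q')-\Phi_r(q)=\int_{s(q)}^{s(q')}\{\psi'(r+u)-q'\}\,du+\int_q^{q'}\{s(u)-s(q)\}\,du .$$

Both terms are nonnegative by monotonicity, so both vanish. The second then gives $s(q')=s(q)$. Next, $\mathcal V_s(r')\ge\Phi_{r'}(q)\ge\mathcal V_s(r)+q'(r'-r)$ for all $r'$. Finally, as $r\downarrow0$, the maximizers of $\Phi_r$ accumulate at maximizers of $\Phi_0$. This identifies the right derivative. ∎

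### A.2. The information brought by one genotype

Let $\mathsf E$ denote integration over one fresh, unselected genome. For a fixed $y$, put

$$p_\theta(y)=\mathsf E\,p(y\mid G_\theta),\qquad \ell_\theta(M)=\mathsf E[p(y\mid G_\theta)\mid M]\,/\,p_\theta(y).$$

Thus $\ell_\theta$ is the density of the genotype given $Y=y$, relative to its unselected law.

Let $\langle\cdot\rangle$ be the average under any probability on $\Omega_C$, with independent draws $\theta^1,\theta^2$. Let $\theta^*\in\Omega_C$. Set

$$\bar\beta=\langle\beta\rangle,\qquad q=\frac{|\bar\beta|^2}C,\qquad d=\Big\langle\Big|\frac{\beta^1\cdot\beta^2}C-q\Big|\Big\rangle+\Big\langle\Big|\frac{\beta^1\cdot\beta^*}C-q\Big|\Big\rangle. \tag{13}$$

**Lemma A.3.**

*i) We have $\ell_\theta\le e^{B_1\Gamma(y)}$ and $\mathsf E[(1+\ell_{\theta^*})\log^2\langle\ell_\theta\rangle]\le B_1\Gamma(y)^2$.*

*ii) As $C\to\infty$ and $d\to0$, we have $2\mathsf E[\ell_{\theta^*}\log\langle\ell_\theta\rangle]-H_y(q)\to0$, uniformly when $\Gamma(y)$ stays bounded.*

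*iii) $\sup_{\theta\in\Omega_C}{\rm KL}(p_\theta\,\|\,f)\to0$.*

*Proof.* i) By (12) and Jensen's inequality, $Be^{-2\Gamma-Bb_0^2}\le p_\theta(y)\le B$. This bounds $\ell_\theta$. In the same way, $-\log\langle\ell_\theta\rangle\le2\Gamma+BS$, where $S=\langle\mathsf E[G_\theta^2\mid M]\rangle$ satisfies $\mathsf Ee^{S/(4b_0^2)}\le\sqrt2$. Split the expectation according to whether $S$ exceeds a large multiple of $\Gamma$. The exponential tail of $S$ absorbs the factor $e^{B_1\Gamma}$.

ii) Consider a sequence with $C\to\infty$, $d\to0$ and $\Gamma(y)$ bounded. By Lemma A.1, we may pass to a subsequence along which $p(y\mid\cdot)$ converges locally uniformly to a bounded, continuous, positive function $g$, and $q\to q_0\in[0,h]$. Put

$$g_0(x)=Eg(x+U_V-U_{q_0}),\qquad \bar g=Eg(U_V),\qquad \omega=\bar\beta\cdot\xi/\sqrt C.$$

Take two genomes that share $M$ and are independent given $M$. Let $G^1,G^2$ be their genetic values under $\theta^1,\theta^2$. Then

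$$\mathsf E\big(\langle\mathsf E[g(G_\theta)\mid M]\rangle-g_0(\omega)\big)^2=\big\langle\mathsf E[\{g(G^1)-g_0(\omega)\}\{g(G^2)-g_0(\omega)\}]\big\rangle. \tag{14}$$

The vector $(G^1,G^2,\omega)$ is a sum of $C$ independent centered vectors, each of size $O(\sqrt{\delta_C})$. The variances of $G^1$ and $G^2$ tend to $V$. The other entries of its covariance matrix are $\beta^1\cdot\beta^2/C$, $\beta^i\cdot\bar\beta/C$ and $q$. They tend to $q_0$ in $\langle\cdot\rangle$-probability, because $d\to0$.

In the Gaussian limit, $G^1$ and $G^2$ are independent $N(\omega,V-q_0)$ given $\omega$. So (14) tends to zero. Since $p_\theta(y)\to\bar g$ uniformly, we get

$$\log\langle\ell_\theta\rangle-\log\{g_0(\omega)/\bar g\}\to0\quad\text{in probability}.$$

Also $(G_{\theta^*},\omega)$ converges in law to $(U_V,U_{q_0})$, because $\beta^*\cdot\bar\beta/C\to q_0$. Part i) gives uniform integrability. Hence

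$$\mathsf E[\ell_{\theta^*}\log\langle\ell_\theta\rangle]=\frac{\mathsf E[p(y\mid G_{\theta^*})\log\langle\ell_\theta\rangle]}{p_{\theta^*}(y)}\longrightarrow E\Big[\frac{g_0(U_{q_0})}{\bar g}\log\frac{g_0(U_{q_0})}{\bar g}\Big].$$

By Lemma A.1, this is also the limit of $H_y(q)/2$.

iii) Along any sequence $\theta\in\Omega_C$, we have $p_\theta\to f$ pointwise, hence in total variation. Since $|\log(p_\theta/f)|\le B_1\Gamma$, the claim follows from (11). ∎

### A.3. Two evolution equations

Let $\theta^*$ now be the true architecture. We introduce two sources of side information, neither of which is seen by the design.

The first is $W(r)=r\beta^*+Z(r)$, where $Z$ is an independent Brownian motion in $\mathbb R^{KC}$. The second is $O=(O_c)$, where the $O_c$ are drawn independently from a fixed kernel given $\theta_c^*$, with finite mutual information $I(\theta_1;O_1)$. It is needed only in Appendix B. Under $\Pi$, set

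$$\psi(r)=hr-2I(\theta_1;W_1(r),O_1).$$

The relation between mutual information and mean square error [22] gives $\psi'(r)=E|E[\beta_1\mid W_1(r),O_1]|^2$. Thus $\psi$ satisfies the conditions of Lemma A.2. When $O$ is absent, $\psi(r)=\int_0^rQ$.

Let $\langle\cdot\rangle_{k,r}$ be the posterior given $\mathcal F_k$, $O$ and the path of $W$ up to time $r$. Define $\bar\beta_k(r)$, $q_k(r)$ and $d_k(r)$ by (13). We abbreviate $H_y,J_y,\Gamma(y)$ at $y=Y_{j_{k+1}}$ by $H_k,J_k,\Gamma_k$.

Let $\mathrm L_k(\theta)$ be the likelihood of $(\mathcal F_k,O)$, and define

$$F_k(r)=hr+\frac1C\sum_{l<k}H_l(h)+\frac2C\log\int\frac{\mathrm L_k(\theta)}{\mathrm L_k(\theta^*)}\,e^{Z(r)\cdot(\beta-\beta^*)-r|\beta-\beta^*|^2/2}\;\Pi^{\otimes C}(d\theta\mid\Omega_C).$$

The logarithm is minus the information density between $\theta^*$ and the observations.

**Lemma A.4.** *Fix $\bar r>0$. There are random nondecreasing functions $\tilde q_k:[0,\bar r]\to[0,b_0^2]$ such that, with $\tilde F_k=\psi+C^{-1}\sum_{l<k}H_l\circ\tilde q_l$,*

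$$\max_{k\le n}E\sup_{r\le\bar r}\Big|F_k(r)-F_k(0)-\int_0^r\tilde q_k\Big|\to0, \tag{15}$$

$$\max_{k\le n}E\int_0^{\bar r}|F_k-\tilde F_k|\,dr\to0. \tag{16}$$

*Moreover, (15) holds with $q_k$ in place of $\tilde q_k$.*

*Proof.* We first prove (15) and (16) with $q_k$, and then rearrange.

*The quantity $d_k$ is small.* Let $\Xi$ be the posterior covariance of $\beta$, and $\|\Xi\|$ its Frobenius norm. The filtering equation [23] states that $d\bar\beta_k=\Xi\,d\hat Z$ for a Brownian motion $\hat Z$. Hence $\int_0^\infty E\|\Xi\|^2dr\le b_0^2C$. The posterior variance of $\beta^1\cdot\beta^2$ is

$$\|\Xi\|^2+2\bar\beta_k^\top\Xi\bar\beta_k\le\|\Xi\|^2+2b_0^2C\|\Xi\|.$$

Given the observations, $(\theta^1,\theta^*)$ has the same law as $(\theta^1,\theta^2)$. Therefore

$$\max_k\int_0^{\bar r}E\,d_k(r)\,dr=O(C^{-1/4}). \tag{17}$$

*Evolution in $r$.* Put $u=\bar\beta_k(r)-\beta^*$. Itô's formula gives

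$$dF_k=(h-|u|^2/C)\,dr+(2/C)\,u\cdot dZ.$$

The stochastic integral is $O(C^{-1/2})$ in $L^2$, uniformly on $[0,\bar r]$, by Doob's inequality. Expanding $|u|^2$ shows that $|h-|u|^2/C-q_k|\le2d_k+\delta_C$. With (17), this proves (15) for $q_k$.

*Initial condition.* Split the information density at $k=0$ into that of $(W,O)$ and that of the phenotypes given $(W,O)$.

Under the unconditioned prior, the first part is a sum of $C$ integrable i.i.d. terms. Conditioning adds $\log P(\Omega_C)-\log P(\Omega_C\mid W,O)$, which is bounded in $L^1$ under the conditioned law.

The second part has mean at most $N\sup_\theta{\rm KL}(p_\theta\|f)=o(C)$. The negative part of any information density has mean at most one. So $F_0(r)\to\psi(r)$ in $L^1$, boundedly for $r\le\bar r$.

*Evolution in $k$.* Given $\theta^*$ and the phenotypes, the genotypes are independent. So, given $(\theta^*,Z,O,\mathcal F_k)$, the next genotype $M$ has density $\ell_{\theta^*}$ with $y=Y_{j_{k+1}}$, whatever the design. By Bayes' formula,

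$$C\{F_{k+1}(r)-F_k(r)\}=H_k(h)+2\log\langle\ell_\theta(M)\rangle_{k,r}-2\log\ell_{\theta^*}(M).$$

Let $\mu_k(r)$ be the conditional mean of the right side. By Lemma A.3 i) and (11), the martingale $F_k-F_0-C^{-1}\sum_{l<k}\mu_l$ has variance at most $B_1C^{-2}\sum_{j\le N}E\Gamma(Y_j)^2=O(1/C)$.

We always have $|\mu_k-H_k(q_k)|\le B_1\Gamma_k$. Now fix $\Gamma_0$ and $\epsilon>0$, and apply Lemma A.3 ii) both to the posterior and to the point mass at $\theta^*$. There is $\delta>0$ such that, for large $C$, this difference is at most $\epsilon$ whenever $\Gamma_k\le\Gamma_0$ and $d_k\le\delta$. Also, by (11),

$$E\,\frac1C\sum_k\Gamma_k1_{\Gamma_k>\Gamma_0}\le B_1/\Gamma_0.$$

Using (17), we conclude that $C^{-1}\sum_k\int_0^{\bar r}E|\mu_k-H_k(q_k)|\,dr\to0$. This proves (16) with $q_k$ in place of $\tilde q_k$.

*Monotonicity.* Let $r<r'$. Since $|\bar\beta_k(r')-\bar\beta_k(r)|^2\ge0$,

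$$q_k(r)-q_k(r')\le2\{q_k(r)-\bar\beta_k(r)\cdot\bar\beta_k(r')/C\}.$$

The term in braces is the conditional mean of $q_k(r)-\bar\beta_k(r)\cdot\beta^*/C$ given the observations at time $r'$. Hence

$$E\{q_k(r)-q_k(r')\}_+\le2E\,d_k(r). \tag{18}$$

Let $\tilde q_k$ be the nondecreasing rearrangement of $q_k$ on $[0,\bar r]$. For a level $t$, let $x_t$ be the common measure of the sets $\{q_k>t\ge\tilde q_k\}$ and $\{\tilde q_k>t\ge q_k\}$. The first set lies to the left of the second. Therefore

$$\int|q_k-\tilde q_k|=2\int_0^{b_0^2}x_t\,dt,\qquad \int_0^{b_0^2}x_t^2\,dt\le\iint_{r<r'}\{q_k(r)-q_k(r')\}_+\,dr\,dr' .$$

By (17), (18) and the Cauchy–Schwarz inequality, $\max_kE\int|q_k-\tilde q_k|\to0$. Since $H_k$ is $B_1\Gamma_k$-Lipschitz, the same truncation at $\Gamma_0$ allows us to replace $q_k$ by $\tilde q_k$. ∎

### A.4. Solution of the equations

Put $s_{C,k}=C^{-1}\sum_{l<k}J_l$, so that $s_{C,n}=s_C$.

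**Proposition A.5.** *For every design, every $r\ge0$ and every deterministic sequence $k\le n$,*

$$F_k(r)-\mathcal V_{s_{C,k}}(r)\to0\quad\text{in probability}.$$

*Proof.* By (11), it suffices to work on the event $\sum_j\Gamma(Y_j)^2\le aC$, for a fixed $a$. In this proof, $B_1$ is the constant in the bound $J_y\le B_1\Gamma(y)$. Take $\bar r=r+B_1a+2$.

Fix $\eta\in(0,1)$ and a smooth probability density $\chi$ supported in $[0,\eta]$. Write $g^\eta(x)=\int g(x+u)\chi(u)\,du$. By (15) and (16),

$$\epsilon_l:=\sup_{[0,\bar r-1]}\big|(\tilde F_l^\eta)'-\tilde q_l^\eta\big|$$

satisfies $\max_lE\epsilon_l\to0$. On our event, $\epsilon_l$ and $(\tilde F_l^\eta)''$ are bounded independently of $C$ and $l$. So $C^{-1}\sum_l\Gamma_l\epsilon_l=o_P(1)$, by the Cauchy–Schwarz inequality.

Call a *path* any sequence with $x_k\in[r,r+1]$ and $x_l=x_{l+1}+w_l/C$ for $l<k$, where $0\le w_l\le B_1\Gamma_l$. Paths stay in $[0,\bar r-1]$. Taylor's formula gives

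$$\tilde F^\eta_{l+1}(x_{l+1})-\tilde F^\eta_l(x_l)=\frac1C\,(H_l\circ\tilde q_l-w_l\tilde q_l)^\eta(x_{l+1})+O\Big(\frac{\Gamma_l\epsilon_l}C+\frac{\Gamma_l^2}{C^2}\Big).$$

Sum over $l$, and use (15) and (16) again. Uniformly over all paths,

$$F_k(x_k)=\psi(x_0)+\frac1C\sum_{l<k}(H_l\circ\tilde q_l-w_l\tilde q_l)^\eta(x_{l+1})+O(\eta)+o_P(1). \tag{19}$$

Because of this uniformity, the path may depend on all the data.

*Lower bound.* For $q\in[0,h]$, take $x_k=r$ and $w_l=J_l(q)$. Then $x_0=r+s_{C,k}(q)$. By convexity, $H_l(z)-w_lz\ge H_l(q)-w_lq$ for all $z$. So (19) gives $F_k(r)\ge\Phi_r(q)-O(\eta)-o_P(1)$, uniformly in $q$, where $\Phi_r$ is built from $s_{C,k}$.

*Upper bound.* Take $w_l=J_l(\tilde q_l(x_{l+1}))$. The function $z\mapsto H_l(z)-w_lz$ is then minimal at $\tilde q_l(x_{l+1})$, and it is $B_1\Gamma_l$-Lipschitz. Hence, for all $q\in[0,h]$,

$$F_k(x_k)\le\psi(x_0)+\int_0^qs_{C,k}-q(x_0-x_k)+e+O(\eta)+o_P(1),$$

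where

$$e=\frac{B_1}C\sum_{l<k}\Gamma_l\{\tilde q_l(x_{l+1}+\eta)-\tilde q_l(x_{l+1})\}.$$

Choose $q=\psi'(x_0)$. Convexity of $\psi$ gives

$$\psi(x_0)-q(x_0-x_k)\le\psi(x_k+s_{C,k}(q))-q\,s_{C,k}(q).$$

Thus $F_k(x_k)\le\mathcal V_{s_{C,k}}(x_k)+e+O(\eta)+o_P(1)$.

It remains to make $e$ small. Start one path from each point $r+i\eta$, for $0\le i<\lceil\eta^{-1/2}\rceil$. The maps $x\mapsto x+J_l(\tilde q_l(x))/C$ do not decrease distances, so these paths stay at least $\eta$ apart. Since each $\tilde q_l$ is nondecreasing, the errors $e$ of all these paths add up to at most $B_1ab_0^2$. One path therefore has $e=O(\sqrt\eta)$.

By (15) and the Lipschitz property of $\mathcal V$, moving its starting point to $r$ costs $O(\sqrt\eta)+o_P(1)$. Let $C\to\infty$ and then $\eta\to0$. ∎

### A.5. Removal of the side information

Proposition A.5, formula (15) and bounded convergence give, uniformly in $k\le n$,

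$$\int_0^rEq_k(u)\,du=E[\mathcal V_{s_{C,k}}(r)-\mathcal V_{s_{C,k}}(0)]+o(1). \tag{20}$$

By Jensen's inequality, $Eq_k(u)$ is nondecreasing in $k$ and in $u$. In particular, for every design and every $r>0$,

$$r\,Eq_n(0)\le E[\mathcal V_{s_C}(r)-\mathcal V_{s_C}(0)]+o(1). \tag{21}$$

Now let $O$ be absent, so that $R_C=Eq_n(0)$. By monotonicity, $s_C\to s$ uniformly, in probability. Letting $r\to0$ in (21), Lemma A.2 gives $\limsup R_C\le q_+$.

For the lower bound, we first show that a little side information is useless at most steps:

$$\lim_{r\to0}\limsup_{C\to\infty}\frac1C\sum_{k<n}E[q_k(r)-q_k(0)]=0. \tag{22}$$

Let $\ell^r_k=\langle\ell_\theta\rangle_{k,r}$ be the predictive density of the next genotype. By the chain rule for mutual information,

$$\sum_{k<n}E\,{\rm KL}(\ell_k^r\,\|\,\ell_k^0)\le I(W(r);\theta^*)\le rb_0^2C/2. \tag{23}$$

Put $u=\bar\beta_k(r)-\bar\beta_k(0)$ and $S=u\cdot\xi/\sqrt C$. Then $E|u|^2/C=E[q_k(r)-q_k(0)]$. Put also $a(y)=E[U_V\mid Y=y]/V$. The central limit theorem for $(G_\theta,S)$ gives

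$$\mathsf E[\ell_\theta S]=a(y)\,\beta\cdot u/C+o(1),$$

uniformly in $\theta$ and $u$ when $\Gamma(y)\le\Gamma_0$. Average this identity under the two posteriors and subtract. We obtain

$$|a(y)|\,\frac{|u|^2}C\le2b_0\{\mathsf E(\ell_k^r-\ell_k^0)^2\}^{1/2}+o(1)\le4b_0\,e^{B_1\Gamma_0}\,{\rm KL}(\ell_k^r\,\|\,\ell_k^0)^{1/2}+o(1).$$

The last step uses Lemma A.3 i) and the bound $\mathsf E(\sqrt{\ell^r_k}-\sqrt{\ell^0_k})^2\le{\rm KL}(\ell_k^r\|\ell_k^0)$.

By (23), the steps with $\Gamma(y)\le\Gamma_0$ and $|a(y)|\ge1/\Gamma_0$ contribute $O(\sqrt r)+o(1)$ to (22). By (H3) and Lemma A.3 iii), the expected number of other individuals is an arbitrarily small multiple of $C$ when $\Gamma_0$ and $C$ are large. This proves (22).

Finally, fix $\epsilon>0$, and consider $n-\eta C\le k<n$ for a small $\eta$. By (11) and the Cauchy–Schwarz inequality, $E\|s_{C,k}-s_C\|_\infty\le B_1\sqrt\eta$. When $s_{C,k}$ is close enough to $s$, the maximizers of its potential are close to those of $\Phi$. The subgradient given by Lemma A.2 then yields

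$$\mathcal V_{s_{C,k}}(r)-\mathcal V_{s_{C,k}}(0)\ge r(q_--\epsilon)\quad\text{for all }r>0 .$$

So we can choose $\eta$, independently of $r$, such that (20) gives $Eq_k(r)\ge q_--2\epsilon-o(1)$ for all these $k$. Average over $k$, use $R_C\ge Eq_k(0)$, and let $r\to0$ with the help of (22). We get $\liminf R_C\ge q_--2\epsilon$. This concludes the proof. ∎

## Appendix B. Proof of Theorem 2.2

We first identify the law of a slightly perturbed posterior. We then show that the perturbation has no effect.

**The perturbation.** Consider the finite affine combinations, with rational coefficients, of the coordinates of $\phi$ and of the truncations $\beta_11_{|\beta_1|\le m}$, $m\in\mathbb N$. Enumerate as $g_1,g_2,\dots$ those that are bounded by $1/2$.

Let $w_i\ge0$, with $|w|=\sum_iw_i<1$. With probability $w_i$, let $O_c$ consist of the index $i$ and a random sign of mean $g_i(\theta^*_c)$. With probability $1-|w|$, let it be empty.

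Write $\mathfrak h(x)$ for the entropy of a sign with mean $x$, and $\pi^r$ for the posterior in $\mathcal E(r)$. The function $\psi$ becomes

$$\psi^w=\psi^0-2\sum_iw_i\Delta_i,\qquad \Delta_i(r)=E\,\mathfrak h(\pi^rg_i)-E\,\mathfrak h(g_i(\theta_1)).$$

The $\Delta_i$ take values in $[0,\log2]$ and are $h/2$-Lipschitz.

Let $\iota_C(w)=I(\theta^*;O\mid\mathcal F_n)/C$. It is the mean of $\{F_n^0(0)-F_n^w(0)\}/2$, a variable bounded by $\log3$ in absolute value. By Proposition A.5,

$$\iota_C(w)\to\tfrac12\{\mathcal V_s^0(0)-\mathcal V_s^w(0)\}=\sum_iw_i\Delta_i(s^*)+o(|w|). \tag{24}$$

The expansion holds as $|w|\to0$, because Lemma A.2 and the equality $q_-=q_+$ give $s(q)=s^*$ at every maximizer of $\Phi$.

Let $\tilde\pi_c$ be the posterior of $\theta_c$ given $\mathcal F_n$ and all $O_{c'}$ with $c'\ne c$. Differentiating the law of the indices, we get

$$\partial_{w_i}\iota_C(w)=\frac1C\sum_cE\big[\mathfrak h(\tilde\pi_cg_i)-\mathfrak h(g_i(\theta_c^*))\big].$$

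This derivative is nonincreasing in $w_i$, since a larger $w_i$ reveals more signs and $\mathfrak h$ is concave.

Take $w_i=\epsilon2^{-i}$ for all $i$. The derivative in $w_i$ lies between the two difference quotients obtained by changing $w_i$ to $0$ and to $2w_i$. By (24), it tends to $\Delta_i(s^*)$ when $C\to\infty$ and then $\epsilon\to0$. In the same iterated limit, (21) and Theorem 2.1 show that the accuracy with $O$ tends to $q^*$.

So, for a sequence $\epsilon=\epsilon_C\to0$ that decreases slowly enough, and $c$ uniform,

$$E\,\mathfrak h(\tilde\pi_cg_i)\to E\,\mathfrak h(\pi^*g_i)\ \text{ for every }i,\qquad E|\tilde\pi_c\beta-\pi_c\beta|^2\to0. \tag{25}$$

Here $\beta$ is viewed as a function of one architecture. The second limit holds because its left side is at most the gain in accuracy due to $O$.

**The law of the perturbed posterior.** We have

$$\mathfrak h(x)=\log2-\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

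Hence, for a bounded random vector $\zeta$, the values of $E\,\mathfrak h(v_0+v\cdot\zeta)$ for small rational $(v_0,v)$ determine all the moments of $\zeta$. Apply this to the subsequential limits in (25), and remove the truncation using $E|\beta_1|<\infty$. We obtain

$$(\tilde\pi_c\phi,\tilde\pi_c\beta)\xrightarrow{\ \mathcal L\ }(\pi^*\phi,\pi^*\beta). \tag{26}$$

**Removal of the perturbation.** The law $\pi^*$ has the form $e^{v\cdot\beta-s^*|\beta|^2/2}\,\Pi(d\theta)$, up to normalization. Two laws of this form with the same mean of $\beta$ are equal, since their symmetrized divergence is the scalar product of $v-v'$ with the difference of their means. So $\pi^*\phi$ is a Borel function of $\pi^*\beta$.

Given $\delta>0$, choose a bounded Lipschitz function $g$ with $E|\pi^*\phi-g(\pi^*\beta)|<\delta$. By (25) and (26),

$$E|\tilde\pi_c\phi-g(\pi_c\beta)|\le\delta+o(1).$$

Conditioning on $\mathcal F_n$ and $c$ gives the same bound with $\pi_c\phi$ in place of $\tilde\pi_c\phi$. Hence $\tilde\pi_c\phi-\pi_c\phi\to0$ in $L^1$, and (26) proves the convergence.

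For the statement on risks, let the coordinates of $\phi$ be the losses of the different decisions. The minimal average risk is the expected smallest coordinate of $\pi_c\phi$. ∎

## Appendix C. Proofs of Corollaries 2.3 and 2.4

Given $\theta$, the phenotypes are i.i.d. By (11) and Lemma A.3 iii), they satisfy the law of large numbers with limit law $f$, for every function dominated by a multiple of $\Gamma$.

**Corollary 2.3.** Formula (6) follows from (5). For this function $s$, the term $\int_0^qs-qs(q)$ does not depend on $\kappa$. Hence $\mathcal V_s(r)=\mathcal V^\circ(r+\alpha\kappa)$, where the convex function $\mathcal V^\circ$ corresponds to $\kappa=0$.

By Lemma A.2, $q_-$ and $q_+$ are subgradients of $\mathcal V^\circ$ at $\alpha\kappa$. So they agree outside a countable set of $\kappa$, and $q_+(\kappa)\le q_-(\kappa')$ for $\kappa<\kappa'$. Equality would contradict (4), since $Q$ is strictly increasing. This proves i).

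For any design, $\kappa_C$ is at most the mean of the $n$ largest $Y_j^2$, which tends to $\kappa_\gamma$. The increments of $\mathcal V^\circ$ are nondecreasing. So (21) gives

$$r\limsup R_C\le\mathcal V^\circ(r+\alpha\kappa_\gamma)-\mathcal V^\circ(\alpha\kappa_\gamma).$$

Letting $r\to0$ proves ii).

For iii), the two designs have the same $s^*$, because $Q$ is injective. Thus $\alpha'/(1-q^*)=\alpha\{\kappa+q^*/(1-q^*)\}$, which is (7). ∎

**Corollary 2.4.** The function $\bar s$ is nondecreasing, and it is continuous by dominated convergence. For each $q$, the sum of the $n$ largest $J_{Y_j}(q)$, divided by $C$, tends to $\bar s(q)$. By monotonicity, for each $r>0$ we have $s_C\le\bar s+r$ on $[0,h]$ with probability tending to one.

By Lemma A.2, $\mathcal V_{s_C}(r)-\mathcal V_{s_C}(0)\le rq'$ for some $q'$ with

$$q'=Q(r+s_C(q'))\le Q(2r+\bar s(q')).$$

As $r\to0$, the largest $q\in[0,h]$ satisfying $q\le Q(2r+\bar s(q))$ decreases to $\bar q$. So (21) gives the upper bound.

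For the stated design, the law of large numbers gives a continuous limit $s$ with $s(\bar q)=\bar s(\bar q)$. Theorem 2.1 concludes. ∎

## Appendix D. Proof of Theorem 3.1

Here the prior is not conditioned. We have $\beta_c=\sqrt C\,A^\top b_c$, so $\beta\sim N(0,\Lambda)$, where $\Lambda$ has diagonal blocks $A^\top DA$. The function $Q$ is the sum in (9).

**Uniqueness.** Put $e(s)=\sum_i\lambda_i/(1+s\lambda_i)$, so that $1-Q=\sigma^2+e$. System (9) is equivalent to

$$\frac1\alpha=\frac\kappa s+\frac{\sum_i\lambda_i^2/(1+s\lambda_i)}{e(s)}\cdot\frac{e(s)}{\sigma^2+e(s)} .$$

The first factor of the product is a weighted mean of the $\lambda_i$, and its weights move toward the small $\lambda_i$ as $s$ grows. The second factor decreases too. So the right side is strictly decreasing, and the solution is unique. By Theorem 2.1, the posterior mean $\bar\beta$ has limiting risk $V-q^*$.

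It remains to show that $E|\hat\beta-\bar\beta|^2=o(C)$, where $\hat\beta$ corresponds to $\hat b$.

**The score of an ungenotyped individual.** We claim that

$$E\big|\nabla_\beta\log p_\beta(Y)-(Y^2-1)\beta/C\big|=o(C^{-1/2}). \tag{27}$$

We have $\nabla p_\beta(y)=C^{-1/2}\mathsf E[\xi\,\partial_gp(y\mid G)]$. In block $c$, expand $\partial_gp$ in the contribution $\beta_c\cdot\xi_c/\sqrt C$ to $G$. This gives

$$\nabla p_\beta(y)=\frac\beta C\,\mathsf E[\partial_g^2p(y\mid G)]+O\Big(C^{-3/2}\Big(\sum_c|\beta_c|^4\Big)^{1/2}\Big).$$

The remainder is $O_P(1/C)$. By the central limit theorem, $p_\beta(y)\to\varphi(y)$ and $\mathsf E[\partial_g^2p(y\mid G)]\to(y^2-1)\varphi(y)$, in probability and locally uniformly in $y$. So the vector in (27), multiplied by $\sqrt C$, tends to zero in probability.

It is also bounded in $L^2$. Indeed, $\sqrt C\,\nabla\log p_\beta(Y)=E[\xi\varepsilon\mid Y,\beta]/\sigma$. For a unit vector $v$, the variable $v\cdot\xi$ is sub-Gaussian, uniformly in $v$. Conditioning on $Y$ multiplies the law of the genome by a density at most $B/p_\beta(Y)$. So the entropy inequality gives

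$$E[(v\cdot\xi)^2\mid Y,\beta]\le B_1\big(1+\log\{B/p_\beta(Y)\}\big)\le B_1(1+Y^2+|\beta|^2/C).$$

The Cauchy–Schwarz inequality now yields the $L^2$ bound, and (27) follows.

**The normal equations.** Let $\mathcal J$ be the set of genotyped individuals, and $x_j=\xi_j/\sqrt C$. For any design, the posterior density is proportional to

$$e^{-\beta^\top\Lambda^{-1}\beta/2}\prod_{j\in\mathcal J}e^{-(Y_j-x_j\cdot\beta)^2/(2\sigma^2)}\prod_{j\notin\mathcal J}p_\beta(Y_j).$$

The gradient of its logarithm has posterior mean zero. By (27) and Jensen's inequality, the ungenotyped individuals contribute

$$\frac1C\sum_{j\notin\mathcal J}(Y_j^2-1)\,\bar\beta+o_P(\sqrt C)$$

to this mean. Since $\sum_{j\le N}(Y_j^2-1)=o_P(C)$ and $\kappa\ge1$, the coefficient of $\bar\beta$ is $-\tau+o_P(1)$, where $\tau=n(\kappa_C-1)_+/C$. Therefore

$$\Big(\Lambda^{-1}+\tau I+\sigma^{-2}\sum_{j\in\mathcal J}x_jx_j^\top\Big)\bar\beta=\sigma^{-2}\sum_{j\in\mathcal J}x_jY_j+o_P(\sqrt C).$$

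The vector $\hat\beta$ solves the same system without the error term. The inverse of the matrix has operator norm at most that of $\Lambda$. Hence $|\hat\beta-\bar\beta|=o_P(\sqrt C)$.

Finally, comparing (8) at $\hat b$ and at $0$ gives $|\hat\beta|^2\le B_1\sum_jY_j^2$. So $|\hat\beta-\bar\beta|^2/C$ is uniformly integrable, and it tends to zero in mean. ∎
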